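# Sharp Tolerance Conditions for Descent Methods in Nonsmooth Convex Multiobjective Optimization in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The descent method of Sonntag, Gebken, Müller, Peitz and Volkwein has two tolerances: the radius $\varepsilon$ of the Goldstein subdifferential and a criticality threshold $\delta$. We determine exactly how they must be driven to zero for the iterates to converge weakly on convex problems. For objectives that are Lipschitz on bounded sets, the condition is $\sum_n(\varepsilon_n^2-\varepsilon_{n+1}^2)/\delta_n^2<\infty$. For one objective that is merely locally Lipschitz, it is $\varepsilon_n=O(\delta_n^2)$. For two such objectives, no choice of tolerances suffices. The first condition is necessary even when the Goldstein subdifferential is known exactly. In particular, with $\delta_n=\varepsilon_n$, exact Goldstein descent fails to converge on a coercive convex function of seven variables.

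## 1 Introduction

Multiobjective optimization problems (MOPs) from optimal control are often nonsmooth and posed in a Hilbert space. Extending [2], Sonntag et al. [1] proposed a descent method for such problems based on the Goldstein $\varepsilon$-subdifferential [3]. For fixed tolerances, it finds an $(\varepsilon,\delta)$-critical point in finitely many steps. For vanishing tolerances, its analysis concerns strong accumulation points, which need not exist in infinite dimensions.

For convex objectives, one expects the whole sequence to converge weakly. This is known for

1. the multiobjective steepest descent flow [4], on which the method is modeled,
2. multiobjective steepest descent in $\mathbb R^d$ [5] and the proximal method [6],
3. approximate subgradient methods with suitably summable errors [7, 8].

For methods based on the Goldstein subdifferential, the literature covers accumulation points [9, 10], rates under growth conditions [11, 12] and oracle complexity [13, 14]. We know of no criterion for convergence of their iterates on general convex problems, even for one objective in $\mathbb R^d$. Nonconvergence has been shown for other methods on convex functions [15] and for the subgradient method on nonconvex functions [16].

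This article settles the question for the method of [1], restarted with nonincreasing tolerances $\varepsilon_n,\delta_n\to0$. Consider the conditions

$$\sum_{n=1}^\infty\frac{\varepsilon_n^2-\varepsilon_{n+1}^2}{\delta_n^2}<\infty\tag{A}$$

and

$$\sup_n\frac{\varepsilon_n}{\delta_n^2}<\infty.\tag{B}$$

In every infinite-dimensional Hilbert space, we obtain the following classification.

| Coercive convex objectives | All runs on all such problems converge weakly |
|---|---|
| any number, Lipschitz on bounded sets | if and only if (A) holds |
| one, locally Lipschitz | if and only if (B) holds |
| two or more, locally Lipschitz | for no choice of tolerances |

For geometrically decreasing radii, (A) means $\sum(\varepsilon_n/\delta_n)^2<\infty$. For $\delta_n=\varepsilon_n^\theta$, the two conditions mean $\theta<1$ and $\theta\le1/2$. The gap between local Lipschitz continuity and Lipschitz continuity on balls is highlighted in [1, Example 4.5]. It does not affect finite termination there, but it does affect convergence.

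Section 2 describes the method, and Section 3 proves sufficiency. Section 4 shows that (A) is necessary and discusses the role of the dimension. Section 5 treats locally Lipschitz objectives, and Section 6 concludes.

## 2 Theoretical background

### 2.1 Notations

Let $\mathcal H$ be a real Hilbert space, identified with its dual, and write $a_+=\max\{a,0\}$. A *convex MOP* consists of continuous convex functions $f_1,\dots,f_k:\mathcal H\to\mathbb R$, at least one of which is coercive. Such functions are locally Lipschitz and bounded below on bounded sets. Their Clarke and convex subdifferentials agree. As in [1], set

$$\partial_\varepsilon f_i(x)=\overline{\operatorname{conv}}\bigcup_{\|y-x\|\le\varepsilon}\partial f_i(y),\qquad F_\varepsilon(x)=\overline{\operatorname{conv}}\bigcup_{i=1}^k\partial_\varepsilon f_i(x).$$

A point is *weakly Pareto optimal* if no other point has smaller values in all objectives.

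### 2.2 The descent method

Fix $c\in(0,1)$, $\bar t>0$ and positive nonincreasing null sequences $(\varepsilon_n)$ and $(\delta_n)$. In *stage* $n$, we run [1, Algorithm 3] with the constant tolerances $(\varepsilon_n,\delta_n)$, starting from the output of the previous stage.

**Algorithm 1.** An iteration of stage $n$ sets $x_{j+1}=x_j-t_jg_j$ as follows.

1. Choose $\xi^i\in\partial_{\varepsilon_n}f_i(x_j)$ for $i=1,\dots,k$, and let $g_j$ be the shortest vector in their convex hull. Add further subderivatives and update $g_j$ by [1, Algorithm 2] until either $\|g_j\|\le\delta_n$ or
$$f_i(x_j-\varepsilon_ng_j/\|g_j\|)\le f_i(x_j)-c\varepsilon_n\|g_j\|\quad\text{for all }i.$$
2. If $\|g_j\|\le\delta_n$, set $t_j=0$ and end the stage (*null step*).
3. Otherwise, let $t$ be the largest of $\bar t,\bar t/2,\dots$ with $f_i(x_j-tg_j)\le f_i(x_j)-ct\|g_j\|^2$ for all $i$. Set $t_j=\max\{t,\varepsilon_n/\|g_j\|\}$ (*serious step*).

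A *run* is a sequence generated in this way. For $k=1$, the *exact run* takes $\xi^1$ to be the shortest vector in $\partial_{\varepsilon_n}f(x_j)$. This is Goldstein's direction, and it passes the test in Step 1 at once [1, Lemma 4.3].

We always have $g_j\in F_{\varepsilon_n}(x_j)$, and serious steps satisfy

$$\|g_j\|>\delta_n,\qquad t_j\le\max\{\bar t,\varepsilon_n/\|g_j\|\},\qquad f_i(x_{j+1})\le f_i(x_j)-ct_j\|g_j\|^2.\tag{1}$$

Hence every run is bounded and $\sum t_j\|g_j\|^2<\infty$. Every stage is finite, since its serious steps lower each objective by at least $c\varepsilon_n\delta_n$.

We use the usual quasi-Fejér argument in the following form.

**Lemma 2.1.** *Suppose that $\sup\varepsilon_n/\delta_n<\infty$ and that $\sum_jt_j\langle g_j,\bar x-x_j\rangle_+<\infty$ for every weak accumulation point $\bar x$ of a run. Then the run converges weakly.*

*Proof.* The $t_j$ are bounded, so the last term in

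$$\|x_{j+1}-\bar x\|^2=\|x_j-\bar x\|^2+2t_j\langle g_j,\bar x-x_j\rangle+t_j^2\|g_j\|^2\tag{2}$$

is summable. Thus $\|x_j-\bar x\|$ converges. For two weak accumulation points $\bar x,\bar x'$, it follows that $\langle x_j,\bar x-\bar x'\rangle$ converges. This forces $\bar x=\bar x'$, as in Opial's lemma [17]. ∎

## 3 Sufficient conditions for weak convergence

A Goldstein subderivative of a Lipschitz convex function is an approximate subgradient with error $O(\varepsilon)$. The classical analysis [7] sums these errors against the step sizes, which leads to (B). We improve on it by observing that the errors only matter when some objective is within $O(\varepsilon)$ of its limit.

**Theorem 3.1.** *Assume (A), and let the objectives of a convex MOP be Lipschitz on bounded sets. Then every run converges weakly to a weakly Pareto optimal point.*

*Proof.* The $n$-th tail of the series in (A) is at least $\varepsilon_n^2/\delta_n^2$. Hence

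$$\text{(A) implies }\varepsilon_n/\delta_n\to0.\tag{3}$$

Let $L$ be a common Lipschitz constant on the $(\varepsilon_1+1)$-neighborhood of the run. If $\xi\in\partial f_i(y)$ and $\|y-x_j\|\le\varepsilon_n$, then

$$\langle\xi,x_j-\bar x\rangle\ge f_i(y)-f_i(\bar x)-L\varepsilon_n\ge f_i(x_j)-f_i(\bar x)-2L\varepsilon_n.$$

Taking closed convex hulls, we obtain in stage $n$

$$\langle g_j,x_j-\bar x\rangle\ge\min_i\big(f_i(x_j)-f_i(\bar x)\big)-2L\varepsilon_n\quad\text{for all }\bar x\in\mathcal H.\tag{4}$$

Let $f_i^\infty=\lim_jf_i(x_j)$. Along the null steps, (4) gives $\min_i(f_i^\infty-f_i(\bar x))\le0$ for all $\bar x$. At a weak accumulation point, each $f_i$ is at most $f_i^\infty$. Such a point is therefore weakly Pareto optimal.

Fix a weak accumulation point $\bar x$ and put $\gamma_j=\min_i(f_i(x_j)-f_i^\infty)/(2L)$. Define $\omega(\sigma)=\delta_n^{-2}$ on $(\varepsilon_{n+1},\varepsilon_n]$ and $\omega(\sigma)=0$ for $\sigma>\varepsilon_1$. Set $\Omega(\gamma)=\int_\gamma^\infty\omega$. Both functions are nonincreasing. By (1) and (4),

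$$t_j\langle g_j,\bar x-x_j\rangle_+\le\frac{4L^2}{c}(\gamma_j-\gamma_{j+1})\frac{(\varepsilon_n-\gamma_j)_+}{\delta_n^2}\le\frac{4L^2}{c}\int_{\gamma_{j+1}}^{\gamma_j}\Omega.$$

Finally, $\int_0^\infty\Omega=\int_0^\infty\sigma\omega(\sigma)\,d\sigma$ is half the series in (A). Lemma 2.1 applies. ∎

**Theorem 3.2.** *Assume (B), and let $k=1$ with $f$ continuous, convex and coercive. Then every run converges weakly to a minimizer.*

*Proof.* Normalize $\min f=0$. Let $\bar x$ be a minimizer, and choose $r>0$ with $f\le1$ on the closed ball of radius $r$ around $\bar x$. Every $\xi\in\partial f(y)$ satisfies

$$\langle\xi,y-\bar x\rangle\ge f(y)\qquad\text{and}\qquad\langle\xi,y-\bar x\rangle\ge f(y)-1+r\|\xi\|.$$

For $\varepsilon_n\le r$, combine these with weights $1-\varepsilon_n/r$ and $\varepsilon_n/r$. The resulting term $\varepsilon_n\|\xi\|$ pays for replacing $y$ by $x_j$, so

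$$\langle g_j,x_j-\bar x\rangle\ge m_j-\varepsilon_n/r,\qquad m_j:=\inf_{\|y-x_j\|\le\varepsilon_n}f(y)\ge0.\tag{5}$$

By (B) and (1), $t_j\varepsilon_n=O(t_j\|g_j\|^2)$ is summable. Thus the series in Lemma 2.1 converges for every minimizer. Summing (2) also gives $\sum t_jm_j<\infty$.

It remains to show that weak accumulation points are minimizers. By (5), $m_j\to0$ along the null steps. Given $\eta>0$, let $j'$ be the first index $j'\ge j$ with $m_{j'}<\eta$. Then

$$\|x_{j'}-x_j\|\le\sum_{l=j}^{j'-1}t_l(1+\|g_l\|^2)\le\sum_{l\ge j}\big(t_lm_l/\eta+t_l\|g_l\|^2\big)\to0.$$

So the distance from $x_j$ to the closed convex set $\{f\le\eta\}$ tends to zero. All weak accumulation points lie in this set, for every $\eta>0$. ∎

**Remark 3.3.** The proofs do not depend on how $g_j\in F_{\varepsilon_n}(x_j)$ is found. They apply to any deterministic or random sampling scheme that satisfies (1) and has finite stages ending with $\|g_j\|\le\delta_n$. ◇

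## 4 Necessity for objectives that are Lipschitz on bounded sets

Consider a valley of width less than $\varepsilon$. The Goldstein subdifferential contains the gradients of both walls. Their average steers the iterates toward the wider end of the valley, whether or not the minimizers lie there. We build a sequence of valleys in which the iterates zigzag with amplitude about $\varepsilon/\delta$ and drift sideways by about $(\varepsilon/\delta)^2$.

### 4.1 Choice of scales

**Lemma 4.1.** *Suppose that (A) fails. Then there exist*

- *a separable Hilbert space $Y$ and vectors $\eta_i,\nu_i\in Y$ of norm at most one,*
- *a space $Z\in\{\mathbb R,\ell^2\}$ and coordinate indices $b(i)\ge1$ of $Z$,*
- *positive decreasing null sequences $\bar\varepsilon_i,\alpha_i$, and numbers $w_i\in(0,1]$ and $\rho_i\in(0,2^{-b(i)}]$,*

*such that the following hold with $h_i=w_i\bar\varepsilon_i/400$:*

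*a) If $\varepsilon_n>4\bar\varepsilon_i$, then $\delta_n\ge4\alpha_i/3$. Some stage $n_i$ has $\varepsilon_{n_i}=\bar\varepsilon_i$ and $\delta_{n_i}\le2\alpha_i/3$.*

*b) $|\langle\eta_l,\nu_i\rangle|\le\langle\eta_i,\nu_i\rangle-w_i$ for all $l>i$.*

*c) $\alpha_i\rho_i\le h_i$, $\;4\bar\varepsilon_{i+1}\le h_i$ and $\bar\varepsilon_i=o(\min\{w_i,\rho_i^2\})$.*

*d) $\sum\rho_i^2=\infty$. Successive indices $l<i$ with $b(l)=b(i)$ satisfy $\rho_i\le\rho_l\le2\rho_i$.*

*If $\limsup\varepsilon_n/\delta_n>0$, one can take $Z=\mathbb R$ and $Y=\mathbb R^4$.*

*Proof.* Let $E_m$ be the radius of the first stage with $\delta_n\le2^{-m}$, and put $r_m=2^mE_m$. The stages with $2^{-m-1}<\delta_n\le2^{-m}$ satisfy $\varepsilon_n/\delta_n\le2r_m$ and contribute at most $4r_m^2$ to (A). Hence $\sum r_m^2=\infty$.

Call $m$ *good* if $E_{m-1}\le4E_m$. Then the pair $(\bar\varepsilon,\alpha)=(E_m,\tfrac32 2^{-m})$ satisfies a). All other $m$ have $r_m<r_{m-1}/2$. Therefore $\sum r_m^2$ diverges over the good indices, and if $r_m\to0$ along them, then $\varepsilon_n/\delta_n\to0$. We take our pairs from a subsequence of the good indices.

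*Case 1: $r_m\not\to0$ along the good indices.* For each integer $a\ge3$, choose a maximal family of unit vectors in $\mathbb R^4$ with $\|\nu\pm\nu'\|\ge2/a$ for distinct members. By a volume comparison, its size is at least a constant times $a^3$. To each member $\nu$ assign

$$w=a^{-2},\qquad\eta=\Big(\tfrac12+\sum_{l\ge a}l^{-2}\Big)\nu.$$

List these families in order of $a$. Since $|\langle\nu,\nu'\rangle|\le1-2a^{-2}$ within a family, b) holds. Moreover, $\sum w_i^2=\infty$ and $w_{i+1}\le w_i\le2w_{i+1}$.

Restrict to good indices on which $r_m$ is bounded away from zero. Put $b(i)=1$, and let $\rho_i$ be a small fixed multiple of $w_i$, so that $\alpha_i\rho_i\le h_i$. A sufficiently sparse choice of the pairs $(\bar\varepsilon_i,\alpha_i)$ gives the rest of c).

*Case 2: $r_m\to0$ along the good indices.* Discard the indices with $r_m<1/m$. Among those with $E_m$ in the same dyadic interval, keep only the largest. Then keep every twelfth remaining index, with a suitable offset. Each operation preserves the divergence of $\sum r_m^2$, and now $\bar\varepsilon_{i+1}\le2^{-11}\bar\varepsilon_i$.

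Let $\eta_i=\nu_i$ be orthonormal and $w_i=1$. Let $\rho_i=2^{-b(i)}$ be the largest power of two not exceeding $\min\{1/2,h_i/\alpha_i\}$. Since $\rho_i$ is at least a constant times $1/m$ and $\bar\varepsilon_i=o(2^{-m})$, all claims follow. ∎

### 4.2 A nonconvergent exact run

**Theorem 4.2.** *Suppose that (A) fails and $\dim\mathcal H=\infty$. Then there is a coercive convex function, Lipschitz on bounded sets, with an exact run that does not converge weakly. If $\limsup\varepsilon_n/\delta_n>0$, such a function exists on $\mathbb R^7$.*

Taking $k$ copies of this function gives a counterexample for any number of objectives.

*Proof.* Take the data of Lemma 4.1. Let $\varphi(u)=u^2/(20\bar t)$, and define $u_i>0$ by $\varphi(u_i)=h_i$. By c), we have $\bar\varepsilon_i=o(u_i)$, $\alpha_i=o(\sqrt{h_i})$ and $\bar\varepsilon_i+\alpha_i=o(\rho_i)$. After dropping finitely many indices, we may assume

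$$4\bar\varepsilon_i\le u_i,\qquad\alpha_i\le\min\{1,\varphi'(u_i)\},\qquad\max\{4\bar\varepsilon_i,2\bar t\alpha_i\}\le\rho_i/10.\tag{6}$$

Choose $\zeta_i=\pm\rho_i$, with signs alternating along the indices that share a coordinate $b(i)$. Split $\mathbb N$ into consecutive finite blocks, each with $\sum\rho_i^2\ge6$. Let $\tau_i=\pm1$ be constant on each block and alternate between blocks.

For $x=(u,s,z,y)\in\mathbb R\times\mathbb R\times Z\times Y$, define

$$\begin{aligned}
D_i(s,z)&=\alpha_i\big(|z_{b(i)}-\zeta_i|+\rho_i|s-\tau_i|\big),\\
P_i(x)&=|\langle\eta_i,y\rangle|+D_i(s,z)-100h_i,\\
\Phi(x)&=\varphi(u)+\sup_i\big(|\langle\eta_i,y\rangle|-200h_i\big)_+,\\
f(x)&=\max\Big\{\Phi(x),\ \sup_iP_i(x),\ \|x\|-R\Big\}.
\end{aligned}$$

Any further directions of $\mathcal H$ enter only through the last term. The function $f$ is convex, coercive and Lipschitz on bounded sets. Note that

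$$P_l-\Phi\le D_l+100h_l-\varphi(u).\tag{7}$$

Start at $(10u_1,0,0,0)$. Let *epoch* $i$ consist of the stages with $4\bar\varepsilon_{i+1}<\varepsilon_n\le4\bar\varepsilon_i$, where $\bar\varepsilon_0=\infty$. We prove by induction that the iterates of epoch $i$ satisfy:

- **(I1)** $y=0$, $\;|s|\le2$ and $9u_{i+1}\le u\le10u_1$.
- **(I2)** If no $l\le i$ has $b(l)=b$, then $z_b=0$. Otherwise, the last such $l$ satisfies $|z_b|\le3\rho_l$, and also $|z_b-\zeta_l|\le\rho_l/2$ if $l<i$.

These conditions confine $x$ to a bounded set independent of $i$. We choose $R$ so that $\|x\|-R<0$ on its $(\varepsilon_1+1)$-neighborhood. They also imply

$$D_l(s,z)\le10h_{\min\{l,i+1\}}\quad\text{for all }l.\tag{8}$$

Indeed, for $l\le i$ we have $|z_{b(l)}|\le3\rho_l$, so $D_l\le7\alpha_l\rho_l$. For $l>i$, let $l'$ be the first index after $i$ with $b(l')=b(l)$. Then $|z_{b(l)}|\le6\rho_{l'}$, so $D_l\le10\alpha_{l'}\rho_{l'}$.

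Consider an iterate $x$ of epoch $i$ satisfying (I1) and (I2), with current radius $\varepsilon$. Call $P_l$ *visible* if $P_l=f$ somewhere on the closed $\varepsilon$-ball around $x$.

*Step 1: Visibility.* For $m\in\{i,i+1\}$ with $m\ge1$, we claim that

$$P_m=f\quad\text{at }(u',s,z,\bar\varepsilon_m\nu_m/2)\quad\text{whenever }0\le u'\le10u_m.\tag{9}$$

Put $v=\bar\varepsilon_m\langle\eta_m,\nu_m\rangle/2\ge200h_m$. At this point, $P_m\ge v-100h_m>0$. For $l>m$, b) gives $|\langle\eta_l,y\rangle|\le v-200h_m$. For $l<m$, c) gives $|\langle\eta_l,y\rangle|\le h_l$. Hence $\Phi\le100h_m+v-200h_m$. By (8), $P_l\le v-190h_m$ for $l>m$, and $P_l<0$ for $l<m$. This proves (9).

No $P_l$ with $l<i$ is visible. Indeed, $\varepsilon\le h_l$, so $P_l\le3\varepsilon-90h_l<0$ on the ball.

Since $f$ is even in $y$, deleting the $y$-component maps $\partial_\varepsilon f(x)$ into itself. If some $P_l$ with $l>i$ is visible, then $\partial_\varepsilon f(x)$ therefore contains a subgradient of $D_l$. Its norm is less than $4\alpha_{i+1}/3$, so the step is null by a). In particular, (9) shows that epoch $0$ has only null steps.

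*Step 2: Serious steps.* At a serious step, $P_{i+1}$ is not visible. By (9) and (6),

$$u>10u_{i+1}\qquad\text{and}\qquad u-\varepsilon>10u_{i+1}-\bar\varepsilon_{i+1}/2\ge9u_{i+1}.\tag{10}$$

By (7), all but finitely many $P_l$ are then below $\Phi$ on a neighborhood of the ball. Together with Step 1, this shows that $f=\max\{\Phi,P_i\}$ near the ball. Also, $f(x)=\Phi(x)$ by (8).

After deleting $y$-components, $\partial_\varepsilon f(x)$ is thus the convex hull of two sets in orthogonal subspaces. The first is an interval of $u$-derivatives, with least element $\beta\in[\varphi'(u-\varepsilon),\varphi'(u)]$. The second is the closed convex hull of the subgradients of $D_i$ at the points of the ball where $P_i=f$.

If $P_i$ is not visible, the shortest vector $g$ has the single nonzero component $g_u=\beta$. Otherwise, let $a$ be the shortest vector in the second set. Then

$$\|g\|^{-2}=\beta^{-2}+\|a\|^{-2},\qquad g_u=\frac{\|g\|^2}{\beta},\qquad g_{(s,z)}=\frac{\|g\|^2}{\|a\|^2}\,a.\tag{11}$$

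In both cases, $u$ decreases by at most $\max\{\varepsilon,\bar t\varphi'(u)\}=\max\{\varepsilon,u/10\}$. By (10), it stays above $9u_{i+1}$.

The only other coordinates that can change are $s$ and $z_{b(i)}$. By (6), they change by at most $\rho_i/10$. If one of them is more than $\varepsilon$ away from its target, $\tau_i$ or $\zeta_i$ respectively, then the corresponding partial derivative of $D_i$ is constant on the ball. Consequently:

> (∗) Each of $s$ and $z_{b(i)}$ stays fixed, moves toward its target without passing it, or lands within $\rho_i/5$ of its target.

Thus (I1) and (I2) persist within the epoch.

*Step 3: The target is approached.* At the start of epoch $i\ge1$, the conclusions for the previous epochs give $u\ge9u_i$ and $|z_{b(i)}|\le3\rho_i$. Since the signs alternate, they also give $\rho_i\le|z_{b(i)}-\zeta_i|\le4\rho_i$. We claim that $|z_{b(i)}-\zeta_i|\le\rho_i/2$ at the end of stage $n_i$. By (∗), this inequality then persists to the end of the epoch, which closes the induction.

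Suppose the claim is false. By (∗), $z_{b(i)}$ moves monotonically and stays more than $\rho_i/2$ away from $\zeta_i$ until stage $n_i$ ends. During this time, $\bar\varepsilon_i\le\varepsilon\le4\bar\varepsilon_i$.

The first of these iterates with $u\le10u_i$, if there is one, has $u\ge9u_i$. From then on, $P_i$ is visible by (9), so (11) gives

$$\beta\,|\Delta u|=\frac{\|a\|^2}{\alpha_i}|\Delta z_{b(i)}|\le2\alpha_i|\Delta z_{b(i)}|.$$

The right-hand sides sum to at most $8\alpha_i\rho_i\le8h_i$. As long as $u\ge8u_i$, we have $\beta\ge\varphi'(7u_i)=14h_i/u_i$. Hence $u$ loses less than $u_i$ in total and never falls below $8u_i$.

At the null step ending stage $n_i$, we therefore have $\varphi\ge49h_i$ on the ball. By (7) and (8), for $l>i$,

$$P_l-\Phi\le110h_{i+1}+2\alpha_i\varepsilon-49h_i<-h_i$$

on the ball. So the description of $g$ in Step 2 applies again, now with $\beta\ge\alpha_i$ and $\|a\|\ge\alpha_i$. It gives $\|g\|\ge\alpha_i/\sqrt2>\delta_{n_i}$, a contradiction.

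*Step 4: Oscillation.* Suppose that $|s-\tau_i|>1/2$ throughout the epochs of some block. Then $s$ moves monotonically toward $\tau_i$. By (11), $|\Delta s|=\rho_i|\Delta z_{b(i)}|$ in every step that starts with $|z_{b(i)}-\zeta_i|>\rho_i/2$. By Step 3, $s$ advances by at least $\rho_i^2/2$ in epoch $i$, and hence by at least $3$ in the block. This is impossible, since $|s|\le2$.

Thus $s\ge1/2$ and $s\le-1/2$ each occur infinitely often. ∎

### 4.3 The role of the dimension

The tolerances in the next result violate (A), yet they suffice for one objective in every finite dimension. The infinite-dimensional space in Theorem 4.2 is therefore needed.

**Proposition 4.3.** *Let $\varepsilon_n=2^{-n}$ and $\delta_n=\sqrt n\,2^{-n}$. Then every run on a coercive convex function $f:\mathbb R^d\to\mathbb R$ converges.*

*Proof.* Normalize $\min f=0$. By (4), all accumulation points are minimizers. Fix a minimizer $\bar x$, and call a serious step *bad* if $\langle g_j,\bar x-x_j\rangle>0$.

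At a bad step of stage $n$, both this inner product and $f(x_j)$ are at most $2L\varepsilon_n$ by (4). The bad steps of that stage thus have $\sum t_j\|g_j\|^2\le2L\varepsilon_n/c$. Those with $\|g_j\|>n\varepsilon_n$ contribute $O(n^{-2})$ to the series in Lemma 2.1. Let $v_n\varepsilon_n$ be the largest inner product among the other bad steps, with $v_n=0$ if there are none. These steps contribute $O(v_n/n)$, and $v_n\le2L$.

If $v_n>0$, let $X_n$ be an iterate attaining it. By Carathéodory's theorem, its vector $g$ is $\sum_{i=0}^d\lambda_n^i\xi_n^i$, a convex combination of gradients of affine minorants $\ell_n^i$ that touch $f$ within distance $\varepsilon_n$ of $X_n$. We have

$$|\ell_n^i(X_n)|\le2L\varepsilon_n,\qquad\sum_i\lambda_n^i\ell_n^i(X_n)\le-v_n\varepsilon_n.$$

The tuples $(\lambda_n^i,\xi_n^i)_i$ lie in a bounded subset of $\mathbb R^D$, where $D=(d+1)^2$.

Suppose that the tuples of stages $n<m$ are within distance $\omega$. Comparing $\ell_n^i$ and $\ell_m^i$ where the former touches $f$ gives $\ell_n^i(X_n)\ge\ell_m^i(X_n)-\omega\varepsilon_n$. The function $\sum_i\lambda_m^i\ell_m^i$ has slope at most $m\varepsilon_m$ and is at least $-2L\varepsilon_m$ at $X_m$. Since the run is bounded, we conclude that

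$$v_n=O(\omega+m2^{n-m}).$$

For $n\in[N,2N]$, sort the tuples into $O(\omega^{-D})$ cells of diameter $\omega=N^{-1/(D+1)}$. In each cell, all but $O(\log N)$ indices $n$ have a partner $m\ge n+2\log_2N$. Therefore

$$\sum_{n=N}^{2N}\frac{v_n}{n}=O\Big(\omega+\frac{\omega^{-D}\log N}{N}\Big)=O\big(N^{-1/(D+1)}\log N\big).$$

This is summable over dyadic $N$, so Lemma 2.1 applies. ∎

## 5 Necessity for locally Lipschitz objectives

In this section, $\dim\mathcal H=\infty$. By Theorem 4.2 and (3), we may assume in both proofs that $\varepsilon_n/\delta_n\to0$.

The iterates will travel through an orthonormal sequence, as in known examples of weak but not strong convergence [18]. The following variant of the standard continuous convex function that is unbounded on a ball [19] puts a cliff next to their path.

**Lemma 5.1.** *Let $(q_m)_{m\ge0}$ be orthonormal, let $M>0$, and let $(\lambda_m)_{m\ge1}\subset(0,1]$ be nonincreasing. Then*

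$$S(z)=\sup_{l\ge1}\frac{M}{\lambda_{l+1}}\big(\langle q_{l-1}+q_l,z\rangle-1\big)$$

*is convex and continuous. Suppose that $\langle q_{m-1},z\rangle=1-\theta$ and $\langle q_m,z\rangle=\theta\in[0,1]$, and that $z$ is orthogonal to all other $q_l$. Then $S(z)=0$ and $S((1-\lambda_m)z)\le-M$.*

*Proof.* On any ball of radius $1/4$, all but finitely many terms are negative. So $S$ is locally bounded above, and hence continuous. At $z$, all terms are nonpositive and the $m$-th vanishes. At $(1-\lambda_m)z$, the bracket equals $-1$ for $l\le m-2$ and is at most $-\lambda_m\le-\lambda_{l+1}$ for $l\ge m-1$. ∎

Below, $e_s$ and $e_u$ are the unit vectors of scalar variables $s$ and $u$. The runs are bounded. Each objective is made coercive by taking its maximum with $\|x\|-R$, where $R$ is so large that nothing changes within distance $\varepsilon_1+1$ of the run. We omit this term from the formulas.

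### 5.1 One objective

**Theorem 5.2.** *If (B) fails, some run on a continuous coercive convex function does not converge weakly.*

*Proof.* Put $K_m=2^m$. Choose stages $n_1<n_2<\cdots$ such that, for $n=n_m$,

$$48K_m\bar t\,\delta_n^2\le\varepsilon_n\le\min\{1,\bar t\delta_n\},\qquad2K_m\bar t\,\delta_n\le1.$$

Let $r_m$ be the power of two in $(K_m\bar t\delta_{n_m},2K_m\bar t\delta_{n_m}]$, and let $r_0=1$. Split the standard basis $(e_i)$ of $\ell^2$ into blocks $B_m$ of size $r_m^{-2}$. The vectors $q_m=r_m\sum_{i\in B_m}e_i$ are orthonormal.

We prescribe a path of points $x=(s,z,y)\in\mathbb R\times\ell^2\times\ell^2$, starting at $(0,q_0,0)$. Its $m$-th leg consists of the successive displacements

$$\Delta_i=r_me_i-r_m^2q_{m-1}+(-1)^{m+1}r_m^2e_s,\qquad i\in B_m,$$

in the variables $(s,z)$. Each is divided into $K_m$ steps $-\bar tG_i$, where $G_i=-\Delta_i/(K_m\bar t)$. The leg takes $z$ from $q_{m-1}$ to $q_m$, and $s$ from one end of $[0,1]$ to the other. So the path does not converge weakly. On the leg, $\|z\|\le1$ and $z$ satisfies the hypothesis of Lemma 5.1, with $\theta$ increasing by $r_m^2/K_m$ per step.

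Define

$$\Gamma(z)=\frac3{\bar t}\sum_{m\ge0}2^{-m}\langle q_m,z\rangle,\qquad A_i(x)=\langle G_i,x\rangle-\frac{3r_m^2}{K_m\bar t}\quad(i\in B_m).$$

Take $S$ from Lemma 5.1 with $M=3/\bar t$ and $\lambda_m=\varepsilon_{n_m}/2$, and set

$$f(x)=\max\Big\{0,\ \Gamma(z)+S(z),\ \sup_i\big(|y_i|+A_i(x)\big)\Big\}.$$

Along the entire path, $|\langle\Delta_i,x\rangle|\le3r_m^2$ for $i\in B_m$. This remains true when $z$ is multiplied by a factor in $[0,1]$. At all these points,

$$-\varepsilon_{n_m}/2\le A_i\le0\qquad(i\in B_m).$$

In particular, $f=\Gamma$ on the path.

Let $x$ lie on leg $m$, and put $x'=(s,(1-\lambda_m)z,0)$. Then $f(x')=0$. For $i\in B_m$, changing the coordinate $y_i$ of $x'$ to $\pm\varepsilon_{n_m}/2$ makes $|y_i|+A_i$ active. These three points lie within distance $\varepsilon_{n_m}$ of $x$. Hence $0$ and $G_i$ both belong to $\partial_{\varepsilon_{n_m}}f(x)$.

We have $\|G_i\|>\delta_{n_m}$ and $\bar t\|G_i\|\ge\varepsilon_{n_m}$. Along each prescribed step, $f$ decreases linearly by $3r_m^2/(K_m^2\bar t)\ge\bar t\|G_i\|^2$. So the choice $\xi^1=G_i$ produces exactly this step. We traverse leg $m$ in stage $n_m$, and choose $\xi^1=0$ at the junctions to end each stage. The path is then a run. ∎

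### 5.2 Several objectives

**Theorem 5.3.** *For any tolerances and any $k\ge2$, there is a convex MOP with $k$ coercive objectives and a run that does not converge weakly.*

*Proof.* It suffices to treat $k=2$, since $f_2$ can be repeated. We use variables $(u,s,z)\in\mathbb R\times\mathbb R\times\ell^2$, with standard basis $(q_m)_{m\ge0}$ of $\ell^2$. For $m\ge1$, put

$$d_m=q_m-q_{m-1}+(-1)^{m+1}e_s,\qquad\bar u_m=-\tfrac43\,4^{-m}\bar t,$$

and define the affine functions

$$\ell_m(x)=u-1+\frac{u^2-(u-\bar u_m)^2}{2\bar t}-\alpha_m\langle d_m,x\rangle,\qquad0<\alpha_m\le\min\Big\{\frac{4^{-m}}2,\frac{\bar u_m^2}{100\bar t}\Big\}.$$

The $u$-derivative of $\ell_m$ lies in $[2/3,1]$. So the shortest vector on the segment from $\nabla\ell_m$ to $-e_u$ is an interior point. It has the form

$$G_m=-\mu_m\alpha_md_m-\|G_m\|^2e_u,\qquad\|G_m\|\le\sqrt3\,\alpha_m,\qquad\tfrac13\le\mu_m\le1.$$

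By continuity, there are arbitrarily small $\alpha_m$ for which $K_m=1/(\bar t\mu_m\alpha_m)$ is an integer. Choose such values with $\|G_m\|$ decreasing. Let $n_m$ be the first stage with $\delta_n<\|G_m\|$. Taking $\alpha_1$ small ensures that $\varepsilon_n\le\min\{1,\bar t\delta_n\}$ for $n\ge n_1$.

Leg $m$ of our path consists of $K_m$ steps $-\bar tG_m$. Its total displacement is $d_m+\sigma_me_u$ with $0\le\sigma_m\le9\alpha_m$. It is followed by one jump $4^{-m}\bar t\,e_u$. We start at

$$u=-\sum_{m\ge1}(\sigma_m+4^{-m}\bar t),\qquad s=0,\qquad z=q_0.$$

Then $1.1\bar u_m\le u\le\bar u_m$ on leg $m$. Again, $s$ oscillates between $0$ and $1$.

Take $S$ from Lemma 5.1 with $M=3\bar t+3$ and $\lambda_m=\varepsilon_{n_m}$, and define

$$f_2(x)=\max\{-u,10u\},\qquad f_1(x)=\max\Big\{f_2(x)+S(z),\ \sup_l\ell_l(x)\Big\}.$$

On the path, and after multiplying $z$ by a factor in $[0,1]$, we have $|\langle d_l,x\rangle|\le2$ and $-2\bar t-2\le\ell_l<0$. Thus $f_1=f_2=-u$ on the path.

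Let $x$ lie on leg $m$ and put $x'=(u,s,(1-\lambda_m)z)$. For $l\ne m$ and $p=\min\{l,m\}$,

$$\ell_m(x')-\ell_l(x')\ge\frac{(u-\bar u_l)^2-(u-\bar u_m)^2}{2\bar t}-2(\alpha_l+\alpha_m)\ge\frac{\bar u_p^2}{5\bar t}-\frac{\bar u_p^2}{25\bar t}>0.$$

Since $S\le-M$ at $x'$, it follows that $f_1(x')=\ell_m(x')$. Hence $\nabla\ell_m\in\partial_{\varepsilon_n}f_1(x)$ for all $n\le n_m$.

For the steps of leg $m$, choose $\xi^1=\nabla\ell_m$ and $\xi^2=-e_u$, so that $g=G_m$. This gives null steps until stage $n_m$ is reached. In that stage, $\varepsilon_{n_m}\le\bar t\|G_m\|$, and both objectives decrease linearly by $\bar t\|G_m\|^2$ along each prescribed step. So the algorithm traverses the leg.

At the end of the leg, choose $\xi^1\in-e_u+\partial S(z)$ and $\xi^2=-e_u$, so that $g=-e_u$. Here $|u|$ lies between $1.3$ and $1.5$ times $4^{-m}\bar t$. Every trial step $t\ge2\cdot4^{-m}\bar t$ increases $f_2$, whereas $t=4^{-m}\bar t$ is accepted. Since $\delta_{n_m}<1$ and $\varepsilon_{n_m}\le4^{-m}\bar t$, the algorithm makes exactly the prescribed jump. The path is therefore a run. ∎

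**Remark 5.4.** Theorems 5.2 and 5.3 use the freedom, granted in Step 1 of [1, Algorithm 2], to start from arbitrary $\varepsilon$-subderivatives. Unlike Theorem 4.2, they make no claim about exact directions. ◇

## 6 Conclusion

We have determined the tolerances for which the restarted method of [1] converges weakly on convex problems. For objectives that are Lipschitz on bounded sets, the choice $\delta_n=\varepsilon_n^\theta$ is safe for every $\theta\in(0,1)$. The choice $\theta=1$ can fail already in $\mathbb R^7$, and computing the Goldstein subdifferential exactly does not help. Under local Lipschitz continuity alone, the critical exponent is $1/2$ for one objective, and with a second objective no choice of tolerances guarantees convergence.

The exact condition in a fixed finite dimension remains open, as does the least dimension in which $\delta_n=\varepsilon_n$ can fail.
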